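# How much tameness do descent methods need? A converse to the Kurdyka–Łojasiewicz convergence theorem, and what survives beyond o-minimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent sequences satisfying a sufficient-decrease condition, a relative error condition and a continuity condition converge when the objective is lower semicontinuous and definable in an o-minimal structure. We determine how much of this hypothesis is needed, for an arbitrary structure on the real field. There are two thresholds. If the closed definable sets do not generate an o-minimal structure, then some smooth coercive function on the plane is definable on which no descent sequence converges, unless it reaches a minimizer in finitely many steps. Much survives, however, as long as $\mathbb Z$ is not definable. In that case every definable proper lower semicontinuous convex function has the Kurdyka–Łojasiewicz property, a quantitative nonsmooth Sard theorem holds, and the steps of bounded descent sequences of definable lower semicontinuous functions are $q$-summable for all $q>1$. If $\mathbb Z$ is definable, the convex statement fails and no exponent $q<2$ works, even for the gradient method.

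**2020 Mathematics Subject Classification:** 03C64, 26B25, 49J52, 65K10, 90C26.

**Keywords:** Descent methods, Kurdyka–Łojasiewicz inequality, tame optimization, open core, convex functions, quantitative Sard theorem.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous (lsc), with limiting subdifferential $\partial f$. Write $d^k=x^{k+1}-x^k$. We call $(x^k)$ a *descent sequence* if, for some $a,b>0$ and all $k$,

**H1.** $f(x^{k+1})+a\|d^k\|^2\le f(x^k)$;

**H2.** $\|w^{k+1}\|\le b\|d^k\|$ for some $w^{k+1}\in\partial f(x^{k+1})$.

Attouch, Bolte and Svaiter [4] proved that such a sequence has finite length and converges to a critical point, provided $f$ has the Kurdyka–Łojasiewicz (KL) property and

**H3.** some subsequence satisfies $x^{k_j}\to\tilde x$ and $f(x^{k_j})\to f(\tilde x)$.

Their theorem covers gradient, proximal, forward-backward and Gauss–Seidel methods. It is easy to apply because functions definable in an o-minimal structure are KL [22, 5, 3]. The user checks nothing about $f$ except the operations from which it is built.

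Later work has sharpened the conclusions while keeping o-minimality as a hypothesis; see for instance [20, 8, 11]. In the other direction there are individual counterexamples: smooth functions with nonconvergent gradient curves or sequences [9, 25, 1], and a convex function that is not KL [6]. Commenting on the last one, [4, Remark 4.4(b)] observes that such functions are hard to build and must oscillate strongly in some sense.

This suggests a question that does not seem to have been asked. *Among the classes of functions that contain the polynomials and are closed under first-order constructions, which ones support the theory of [4]?* Such classes are the structures on the real field, and many well-behaved ones are not o-minimal. Examples are those generated by the powers of two, or by a logarithmic spiral [12, 23].

The answer divides all structures into three types. The *open core* of a structure is the structure generated by its closed definable sets. In the table, functions are definable, proper and lsc.

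| Type | Structure | KL property | Bounded descent sequences |
|---|---|---|---|
| I | open core o-minimal | holds for all functions | finite length, under H3 |
| II | neither I nor III | holds for all convex functions, fails for some smooth ones | $\sum\Vert d^k\Vert^q<\infty$ for all $q>1$, but may diverge |
| III | $\mathbb Z$ definable | fails for some smooth convex functions | $\sum\Vert d^k\Vert^2<\infty$, and the exponent 2 cannot be lowered |

The first row and the convex example in the last row are known. This article proves the rest, and in particular:

– Outside type I, a single definable function makes every descent sequence diverge, apart from those that land exactly on a minimizer.

– A proper lsc convex function that is not KL defines the integers, and hence every closed set. This gives a precise meaning to the remark in [4].

– If $\mathbb Z$ is not definable, a bounded descent sequence reaches $\|w^k\|\le\varepsilon$ within $O(\varepsilon^{-1-\alpha})$ steps, for every $\alpha>0$. The general bound is $O(\varepsilon^{-2})$.

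The results concern classes of functions. An individual function that is not tame may of course be KL.

Our tools have several sources. From model theory we use the open core theorem of Miller and Speissegger [24] and the dimension theorem of Hieronymi and Miller [19], which extends [15, 18]. The study of slopes along a *talweg* comes from [22, 10, 6]. Estimates on near-critical values originate with Yomdin [28], and qualitative Sard theorems for smooth maps in some structures that are not o-minimal appear in [14]. Our divergent example adapts the spiral valleys of [9, 25, 1].

Section 2 collects the preliminaries. Section 3 proves that o-minimality of the open core is necessary. Sections 4 and 5 treat structures that do not define $\mathbb Z$, first for general and then for convex functions.

## 2 Structures on the real field

### 2.1 Definitions and known results

A *structure* $\mathcal S$ consists of a Boolean algebra of subsets of $\mathbb R^n$ for each $n$. These contain the semi-algebraic sets and are stable under products, permutations of coordinates and projections. Their members are called *definable*, and so are functions with definable graph. Any set described by a first-order formula involving definable sets and real constants is definable.

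A structure is *o-minimal* if its definable subsets of $\mathbb R$ are finite unions of points and intervals. If $\mathbb Z$ is definable, then so is every closed set [21, (37.6)], and hence every lsc function.

The function $f$ is *KL at* $x^*\in\operatorname{dom}\partial f$ if there are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to\mathbb R_+$, with $\varphi(0)=0$ and of class $C^1$ with $\varphi'>0$ on $(0,\eta)$, such that
$$\varphi'\big(f(x)-f(x^*)\big)\operatorname{dist}(0,\partial f(x))\ge1$$
for all $x$ near $x^*$ with $0<f(x)-f(x^*)<\eta$. It is *KL* if this holds at each point of $\operatorname{dom}\partial f$. The property is automatic at noncritical points [4, Remark 2.5].

When $\nabla f$ is $L$-Lipschitz, the gradient method $x^{k+1}=x^k-\gamma\nabla f(x^k)$ with $0<\gamma<1/L$ generates descent sequences. So does the proximal algorithm with any fixed parameter $\lambda>0$, when $f$ is bounded below.

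**Theorem 2.1** ([24]). *If every definable open subset of $\mathbb R$ has finitely many connected components, then the open core of $\mathcal S$ is o-minimal.*

**Theorem 2.2** ([19]). *Assume that $\mathbb Z$ is not definable. Then the topological and Assouad dimensions agree on the image of any closed definable set under a continuous definable map.*

**Example 2.3.** The structure generated by the set of real algebraic numbers has type I but is not o-minimal [13]. The one generated by $2^{\mathbb Z}$ has type II [12]. The one generated by $2^{\mathbb Z}$ and $3^{\mathbb Z}$ together has type III [18].

### 2.2 Selections when the integers are not definable

In this subsection $\mathbb Z$ is not definable. The three lemmas are of a kind familiar in model theory [19, 16]. We derive the forms we need from Theorem 2.2.

Call a bounded set $A\subset\mathbb R^n$ *sparse* if, for every $\alpha>0$, it can be covered by $O(\varepsilon^{-\alpha})$ balls of radius $\varepsilon$ as $\varepsilon\to0$. Finite unions, finite products and closures of sparse sets are sparse. The $\varepsilon$-neighborhood of a sparse subset of $\mathbb R$ has measure $O(\varepsilon^{1-\alpha})$. Such a set is therefore null and nowhere dense.

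**Lemma 2.4.** *(a) Let $P$ be the projection of a locally closed definable set on a coordinate axis. If $P$ has empty interior, its bounded subsets are sparse.*

*(b) If $J\subset\mathbb R$ is bounded, open and definable, then its boundary $\operatorname{bd}J$ is sparse. For every $\alpha>0$, $J$ has $O(\varepsilon^{-\alpha})$ components of length at least $\varepsilon$.*

*Proof.* A locally closed definable set $W$ is a projection of a closed one. Indeed, if $F=\overline W\setminus W$ is nonempty, use
$$\{(z,t): z\in\overline W,\ t\operatorname{dist}(z,F)=1\}.$$
In (a), a nonempty $P$ has topological dimension zero, hence Assouad dimension zero, which implies the claim. For (b), apply (a) to $\operatorname{bd}J$. The left endpoints of the components of length at least $\varepsilon$ are $\varepsilon$-separated points of $\operatorname{bd}J$. □

From now on, $J$ is a bounded open definable subset of $\mathbb R$. A subset $J'\subset J$ is *large* if it is definable, open and dense in $J$. Then $J\setminus J'\subset\operatorname{bd}J'$ is sparse.

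**Lemma 2.5.** *Let $\psi:J\to\mathbb R$ be definable, and either lsc or monotone. There is a large subset of $J$ on each component of which $\psi$ is continuous, and either constant or strictly monotone.*

*Proof.* The set of discontinuities of $\psi$ is meager. It is also the projection of
$$\{(r,\varepsilon)\in J\times(0,\infty):\operatorname{osc}\psi(r)\ge\varepsilon\},$$
which is locally closed. By Lemma 2.4 it is nowhere dense, so we may assume that $\psi$ is continuous.

The set of local maximum values of $\psi$ is countable. It is the projection of the locally closed set of triples $(v,r,\varepsilon)\in\mathbb R\times J\times(0,\infty)$ such that $v=\psi(r)$ and $\psi\le v$ on $J\cap(r-\varepsilon,r+\varepsilon)$. It is thus nowhere dense, and so is the set of local minimum values.

Consequently, any interval on which $\psi$ is not constant contains a subinterval on which $\psi$ has no local extremum, and is therefore strictly monotone. The sets where $\psi$ is locally constant, locally strictly increasing and locally strictly decreasing are open, definable and disjoint. Their union is the required set. □

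**Lemma 2.6.** *Let $W\subset\mathbb R\times\mathbb R^N$ be locally closed and definable, and assume that its projection on the first axis is dense in $J$. There are a large $J'\subset J$ and a continuous definable $z:J'\to\mathbb R^N$ with $(r,z(r))\in W$, whose coordinates are monotone on each component of $J'$.*

*Proof.* After adding a coordinate, we may assume that $W$ is closed. Its projection is dense in every subinterval of $J$. By Lemma 2.4(a), it has an interior point in each of them, so it contains a large subset of $J$.

On this subset, $\mu(r)=\min\{\|z\|:(r,z)\in W\}$ is lsc. Pass to a large subset where $\mu$ is continuous, and keep only the points of $W$ with $\|z\|=\mu(r)$. The resulting set is relatively closed, with nonempty and locally uniformly bounded fibers.

The least first coordinate $z_1(r)$ in the fiber is again lsc. Apply Lemma 2.5 to it, keep only the points with first coordinate $z_1(r)$, and repeat with the other coordinates. □

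## 3 O-minimality of the open core is necessary

### 3.1 A definable function on which descent diverges

We begin with a standard normalization of a discrete set.

**Lemma 3.1.** *If the open core of $\mathcal S$ is not o-minimal, there is a definable set $\{r_1,r_2,\dots\}\subset(0,1]$ with $r_j\to0$ and $r_j-r_{j+1}\ge r_j^2/2$.*

*Proof.* By Theorem 2.1, some definable open subset of $\mathbb R$ has infinitely many components. After a semi-algebraic homeomorphism, we may assume that it lies in $(0,1)$. The inverses of the lengths of its components form a definable set $\{e_1<e_2<\cdots\}\subset[1,\infty)$ with $e_j\to\infty$. Put
$$\mu_j=\max\Big(\{1\}\cup\{(e_i-e_{i-1})^{-1}:2\le i\le j\}\Big).$$
This is a nondecreasing definable function of $e_j$, and
$$e_{j+1}\mu_{j+1}-e_j\mu_j\ge(e_{j+1}-e_j)\mu_{j+1}\ge1.$$
The numbers $r_j=1/(e_j\mu_j)$ satisfy $r_{j+1}\le r_j/(1+r_j)$, which gives the claim. □

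Let $D$ be the closed unit disc of $\mathbb R^2$.

**Theorem 3.2.** *Assume that the open core of $\mathcal S$ is not o-minimal, and let $p\ge2$ be an integer. There is a definable coercive $C^p$ function $f:\mathbb R^2\to\mathbb R_+$, with $L$-Lipschitz gradient for some $L$, such that:*

*(i) the zeros of $f$ and its critical points both form the set $D$;*

*(ii) no descent sequence that stays outside $D$ converges;*

*(iii) for each $a>0$ there is $\kappa>0$ such that every sequence satisfying H1 with $0<f(x^0)<\kappa$ stays outside $D$;*

*(iv) the gradient method with any $\gamma\in(0,1/L)$, and the proximal algorithm with any $\lambda>0$, diverge from every $x^0\notin D$.*

*Proof.* *A semi-algebraic barrier.* Choose a piecewise polynomial $C^p$ function $\chi:\mathbb R\to[0,1]$, with finitely many pieces, such that $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-3,3)$, and $|\chi'|<1$. Identify $\mathbb R^2$ with $\mathbb C$. For a unit vector $u$ and $t\in\mathbb R$, set
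$$c(t)=\Big(\frac{1+it}{1-it}\Big)^2=e^{4i\arctan t},\qquad F(u,t)=t+\chi(t)\langle u,c(t)\rangle .$$

The function $F$ has no critical point on the cylinder. If $\chi(t)=0$, then $\chi'(t)=0$ and $\partial_tF=1$. If $\chi(t)>0$ and the derivative in $u$ vanishes, then $u=\pm c(t)$ and $\partial_tF=1\pm\chi'(t)>0$.

On the other hand, for each $u$ there is $t_u\in[-1,1]$ with $ic(t_u)=-u$. At this point
$$\partial_tF(u,t_u)=1-\frac4{1+t_u^2}\le-1. \tag{1}$$

*Definition of $f$.* Write $\rho=\|x\|-1$ and $u=x/\|x\|$. Take $(r_j)$ from Lemma 3.1 and let $\delta_j=r_j^2/20$. The annuli $|\rho-r_j|\le3\delta_j$ are disjoint. For $\rho>0$, define
$$G(x)=\begin{cases}r_j+\delta_jF\big(u,(\rho-r_j)/\delta_j\big)&\text{if }|\rho-r_j|\le3\delta_j,\\ \rho&\text{outside these annuli.}\end{cases}$$
Then $G$ is definable, of class $C^p$, and has no critical point. It satisfies $\rho/2\le G\le2\rho$. Since $\delta_j$ is comparable to $\rho^2$ on the $j$th annulus,
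$$\|\nabla^\ell G\|=O(\rho^{2-2\ell})\qquad(1\le \ell\le p,\ \rho\to0).$$

Let $m=2p+2$ and $\Theta(s)=s^m/(1+s)^{m-2}$. Put $f=\Theta\circ G$ outside $D$ and $f=0$ on $D$. By the chain rule, $\|\nabla^\ell f\|=O(\rho^{m+1-2\ell})=O(\rho^3)$ for $1\le \ell\le p$. Thus $f$ is $C^p$ across the unit circle.

For large $\|x\|$ we have $f=\Theta(\|x\|-1)$, which is coercive with bounded Hessian. Since $\Theta'>0$ on $(0,\infty)$, (i) follows.

*Proof of (iii).* Write $\rho_k=\|x^k\|-1$. By H1, $a\|d^k\|^2\le f(x^k)\le(2\rho_k)^m$ whenever $\rho_k>0$. As $m\ge6$, there is $C=C(a)$ with
$$\|d^k\|\le C\rho_k^3\qquad\text{whenever }0<\rho_k\le1. \tag{2}$$
If $0<f(x^k)<\kappa$ with $\kappa$ small, then $\rho_k$ is small, and (2) gives $\rho_{k+1}\ge\rho_k/2>0$. We conclude by induction.

*Proof of (ii).* Suppose that a descent sequence outside $D$ converges. Its limit is critical by H2, so it is a point $\bar u$ of the unit circle.

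By (1), there are $t_1<t_2$ in $(-2,2)$ with $F(\bar u,t_1)>F(\bar u,t_2)$. Choose $\eta\in(0,1)$ and a neighborhood $U$ of $\bar u$ in the circle such that
$$F(u,t)>F(u',t')\quad\text{for }u,u'\in U,\ |t-t_1|\le\eta,\ |t'-t_2|\le\eta. \tag{3}$$
Fix $k_0$ such that, for $k\ge k_0$, we have $x^k/\|x^k\|\in U$, $\rho_k\le1$ and $\rho_{k+1}\ge\rho_k/2$.

Take $j$ so large that $r_j+3\delta_j<\rho_{k_0}$ and $64Cr_j^3\le\eta\delta_j$. For $i=1,2$, let $k_i$ be the first index after $k_0$ with $\rho_{k_i}\le r_j+\delta_jt_i$. Then $k_2\le k_1$.

We have $\rho_{k_i-1}\le2\rho_{k_i}\le4r_j$. By (2), the step leading to $x^{k_i}$ has length at most $\eta\delta_j$. Hence $(\rho_{k_i}-r_j)/\delta_j\in[t_i-\eta,t_i]$. Now (3) gives $f(x^{k_1})>f(x^{k_2})$, contrary to H1.

*Proof of (iv).* The map $x\mapsto x-\gamma\nabla f(x)$ is injective and fixes each point of $D$, so it sends no other point into $D$. A proximal step satisfies $x^k=x^{k+1}+\lambda\nabla f(x^{k+1})$, so it cannot enter $D$ either. Apply (ii). □

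### 3.2 The converse theorem

**Theorem 3.3** (First threshold). *For a structure on the real field, the following are equivalent.*

*(a) Its open core is o-minimal.*

*(b) Every definable proper lsc function is KL.*

*(c) For every definable proper lsc function, every sequence satisfying H1, H2 and H3 converges.*

*(d) For every definable coercive $C^2$ function on $\mathbb R^2$ with $L$-Lipschitz gradient, the gradient method with $\gamma\in(0,1/L)$ converges from every starting point.*

*Proof.* A definable lsc function has a closed epigraph, so it is definable in the open core. Thus (a) implies (b) by [5, 3]. Next, (b) implies (c) by [4, Theorem 2.9]. The sequences in (d) are bounded and satisfy H1–H3, so (c) implies (d). Finally, (d) implies (a) by Theorem 3.2. □

**Remark 3.4.** A structure generated by lsc functions equals its open core. For such a structure, (b), (c) and (d) are each equivalent to o-minimality itself.

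## 4 Descent methods when the integers are not definable

In Sections 4.1 and 4.2, $\mathbb Z$ is not definable and $f$ is definable, proper and lsc.

### 4.1 A quantitative Sard theorem

We write $w\in\partial_Pf(x)$, and call $w$ a *proximal subgradient*, if $f(x)$ is finite and there is $M$ such that
$$f(y)\ge f(x)+\langle w,y-x\rangle-M\|y-x\|^2\quad\text{for all $y$ near $x$.}$$
Fix $R>0$ and define
$$\sigma(r)=\min\Big\{1,\ \sup_{\varepsilon>0}\,\inf\{\|w\|:\ w\in\partial_Pf(x),\ \|x\|<R,\ |f(x)-r|<\varepsilon\}\Big\}.$$
This function is definable and lsc. Each limiting subgradient at $x$ is a limit of proximal subgradients at points $x_j\to x$ with $f(x_j)\to f(x)$ [26, Corollary 8.47]. Therefore
$$\sigma(f(x))\le\|w\|\qquad\text{for }\|x\|<R,\ w\in\partial f(x). \tag{4}$$

The next lemma constructs a talweg. It may have infinitely many arcs, but their lengths are uniformly bounded.

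**Lemma 4.1.** *Let $\tau:J\to(0,\infty)$ be continuous and definable, with $\sigma<\min\{1,\tau\}$ on $J$. There are a large $J'\subset J$ and continuous definable maps $x,w:J'\to\mathbb R^n$ such that*
$$\|x(r)\|<R,\quad f(x(r))=r,\quad w(r)\in\partial_Pf(x(r)),\quad\|w(r)\|<\tau(r).$$
*On each component $I$ of $J'$, the coordinates of $x$ are monotone and*
$$\int_I\frac{dr}{\tau(r)}\le2nR. \tag{5}$$

*Proof.* In the open set of tuples $(r,x,w,M,\varepsilon)$ with $r\in J$, $\|x\|<R$, $\|w\|<\tau(r)$ and $\varepsilon>0$, impose the conditions
$$f(x)\le r,\qquad f(y)\ge r+\langle w,y-x\rangle-M\|y-x\|^2\ \text{ whenever }\|y-x\|<\varepsilon .$$
They are closed conditions, and they force $f(x)=r$. The resulting set is locally closed and definable. Its projection is dense in $J$, by the definition of $\sigma$ and the continuity of $\tau$. Lemma 2.6 provides $J'$, $x$ and $w$.

The map $x$ is differentiable almost everywhere, and $\int_I\|x'\|\le2nR$. At a point of differentiability,
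$$s=f(x(r+s))-f(x(r))\ge s\langle w(r),x'(r)\rangle+o(s)$$
for both signs of $s$. Hence $\langle w(r),x'(r)\rangle=1$ and $\|x'(r)\|\ge1/\tau(r)$. This proves (5). □

**Theorem 4.2** (Near-critical values). *Assume that $\mathbb Z$ is not definable, and let $f$ be definable, proper and lsc. For all $R,\alpha>0$ there is $C$ such that, for $0<\varepsilon<1$, the set*
$$V(\varepsilon)=\{f(x):\ \|x\|<R,\ |f(x)|<R,\ \operatorname{dist}(0,\partial f(x))\le\varepsilon\}$$
*can be covered by $C\varepsilon^{-\alpha}$ intervals of length $\varepsilon$.*

*Proof.* We first show that $\sigma$ vanishes identically on no interval. Suppose it vanishes on $J=(r_0,r_1)$, and apply Lemma 4.1 with $\tau(r)=(r-r_0)^2$. By (5), each component of $J'$ meets $(r_0,r_0+\varepsilon)$ in a set of length at most $2nR\varepsilon^2$.

For small $\varepsilon$, the whole interval $(r_0,r_0+\varepsilon)$ therefore lies within $2nR\varepsilon^2$ of $\operatorname{bd}J'$. Since this boundary is sparse, we obtain $\varepsilon=O(\varepsilon^{3/2})$, which is absurd.

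Now let $J_1$ be the large subset of $(-R,R)$ given by Lemma 2.5 for $\sigma$. On each component, $\sigma$ is either a nonzero constant or strictly monotone and nonnegative. Hence $\sigma>0$ on $J_1$. Apply Lemma 4.1 on $J_2=\{r\in J_1:\sigma(r)<1\}$ with $\tau=2\sigma$, and call the resulting set $J_3$. By (4),
$$V(\varepsilon)\subset\operatorname{bd}J_1\cup\operatorname{bd}J_3\cup\bigcup_I\{r\in I:\sigma(r)\le\varepsilon\},$$
where $I$ ranges over the components of $J_3$.

The two boundaries are sparse. The components shorter than $\varepsilon$ lie in the $\varepsilon$-neighborhood of $\operatorname{bd}J_3$. By Lemma 2.4(b), only $O(\varepsilon^{-\alpha})$ components remain. In each of these, $\{\sigma\le\varepsilon\}$ is an interval, since $\sigma$ is monotone there. By (5), its length is at most $4nR\varepsilon$. □

### 4.2 Summability of the steps

**Theorem 4.3.** *Assume that $\mathbb Z$ is not definable, and let $f$ be definable, proper and lsc. For all $R,a,b,\alpha>0$ there is $C$ such that every descent sequence with constants $a,b$, with $\|x^k\|<R$ and $|f(x^k)|<R$ for all $k$, satisfies*
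$$\#\{k:\|d^k\|>\varepsilon\}\le C\varepsilon^{-1-\alpha}\qquad(0<\varepsilon\le1). \tag{6}$$
*Consequently, every bounded descent sequence satisfies*
$$\sum_k\|d^k\|^q<\infty\ \text{ for all }q>1,\qquad\min_{1\le j\le k}\|w^j\|=O(k^{-\theta})\ \text{ for all }\theta<1.$$

*Proof.* Fix $\varepsilon_0\in(0,1)$ with $b\varepsilon_0<1$. By H1, at most $2R/(a\varepsilon_0^2)$ steps are longer than $\varepsilon_0$.

For $\varepsilon\le\varepsilon_0$, consider the indices $k$ with $\varepsilon/2<\|d^k\|\le\varepsilon$. The corresponding values $f(x^{k+1})$ belong to $V(b\varepsilon)$ by H2. They are $a\varepsilon^2/4$-separated by H1. An interval of length $b\varepsilon$ contains at most $1+4b/(a\varepsilon)$ of them, so Theorem 4.2 bounds their number by $O(\varepsilon^{-1-\alpha})$. Summing over dyadic scales gives (6).

Along a bounded descent sequence, $f(x^1)$ is finite, and the values are bounded below by lower semicontinuity. So (6) applies for some $R$, once $x^0$ is dropped. Taking $\alpha$ small gives both consequences. □

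### 4.3 A slow bounded gradient sequence

The exponent jumps to 2 as soon as $\mathbb Z$ is definable. Slow gradient sequences were built by interpolation in [7]. We need a bounded one, and we obtain it by folding the path along a snowflake, in the spirit of Whitney [27].

**Proposition 4.4.** *There are $n$, a function $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient, and a bounded gradient sequence with constant step $\gamma<1/L$, such that for some $c>0$ and all large $k$,*
$$\|\nabla f(x^k)\|\ge \frac{c}{\sqrt k\,\log k}.$$

*Proof.* By Assouad's theorem [2], there is a map $\Gamma$ from $[0,1]$ to a Euclidean space such that $\|\Gamma(t)-\Gamma(t')\|$ is comparable to $|t-t'|^{1/2}$. For $s\ge3$, put
$$T(s)=\frac1{\log s},\qquad r(s)=\sqrt{-T'(s)}=\frac1{\sqrt s\,\log s}.$$
Let $y$ be the convolution of $\Gamma\circ T$ with a smooth probability density supported in $[-1,1]$. For $s\ge4$, the norms of $y-\Gamma\circ T$, $y'$ and $y''$ are $O(r(s))$.

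Given $K\ge1$, choose $s_0\ge4$ so that $r(s+K)\ge r(s)/2$ for $s\ge s_0$. Set
$$X(s)=\big(y(s),\ r(s)e^{i\pi s/K}\big).$$
This curve is bounded, and $\|X'\|+\|X''\|=O(r)$. For $s\ge s_0$, its last component gives
$$\|X(s')-X(s)\|\ge r(s)(s'-s)/K\qquad(0\le s'-s\le K). \tag{7}$$
If $s'-s\ge K$, then $T(s)-T(s')\ge Kr(s)^2/4$. Fix $K$ so large that the error $y-\Gamma\circ T$ is absorbed by the lower bound for $\Gamma$. For some $c_1>0$ we then have
$$\|X(s')-X(s)\|^2\ge c_1\big(T(s)-T(s')\big)\ge c_1r(s)^2/4\qquad(s'-s\ge K). \tag{8}$$

For $\gamma\in(0,1]$, define
$$s_k=s_0+k\gamma,\quad x^k=X(s_k),\quad g^k=\frac{x^k-x^{k+1}}{\gamma},\quad f_k=\gamma\sum_{j\ge k}\|g^j\|^2.$$
For $k<l$, and with constants independent of $\gamma$,
$$\|g^k\|\le Cr(s_k),\qquad\|g^l-g^k\|\le Cr(s_k)(s_l-s_k),\qquad 0\le f_k-f_l\le C\big(T(s_k)-T(s_l)\big).$$
We claim that there is $M$, independent of $\gamma$, such that for all $k,l$,
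$$\|g^l-g^k\|\le M\|x^l-x^k\|,\qquad|f_l-f_k-\langle g^k,x^l-x^k\rangle|\le M\|x^l-x^k\|^2. \tag{9}$$
It suffices to treat $k<l$, since the reverse order follows after doubling $M$. If $s_l-s_k\ge K$, (8) bounds each term separately. If $s_l-s_k\le K$, use (7) and
$$f_l-f_k-\langle g^k,x^l-x^k\rangle=\sum_{j=k}^{l-1}\langle g^j-g^k,x^{j+1}-x^j\rangle=O\big(r(s_k)^2(s_l-s_k)^2\big).$$

By the Whitney–Glaeser extension theorem [17], (9) yields a function $f$ with $f(x^k)=f_k$ and $\nabla f(x^k)=g^k$, whose gradient has a Lipschitz constant $L$ depending only on $M$ and $n$. Choose $\gamma<1/L$. Then $(x^k)$ is a gradient sequence, and (7) gives $\|g^k\|\ge r(s_k)/K$. □

## 5 Convex functions

### 5.1 The KL property without o-minimality

In type II, the talweg of a smooth function can have infinitely many arcs, each of length bounded below. Convexity prevents this from destroying the KL inequality. We bound the contribution of each arc by the square root of the distance between two sublevel sets, and then count these distances.

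**Theorem 5.1.** *If $\mathbb Z$ is not definable, every definable proper lsc convex function is KL.*

*Proof.* Only minimizers need attention, so assume that $f(0)=\min f=0$. Adding the indicator function of the closed unit ball does not change $\partial f$ near $0$. We may therefore suppose that the sets $C_r=\{f\le r\}$ are compact and lie in this ball.

*Step 1: the least slope.* For $r>0$, put
$$m(r)=\min\big\{1,\ \inf\{\|w\|:w\in\partial f(x),\ f(x)\ge r\}\big\}.$$
This function is definable and nondecreasing. It is positive, because $f(x)\le\langle w,x\rangle\le\|w\|$. If $m\equiv1$, then $\varphi(s)=s$ works. Otherwise, fix $\eta>0$ with $m(\eta)<1$.

We claim that $\sigma\le m$ on $(0,\eta)$, where $\sigma$ is defined in Section 4.1 with $R=2$. Let $f(x)\ge r$ and $w\in\partial f(x)$. Consider the path $x_\lambda=\operatorname{prox}_{\lambda f}x$, with $x_0=x$.

By monotonicity of $\partial f$, the subgradient $(x-x_\lambda)/\lambda\in\partial f(x_\lambda)$ has norm at most $\|w\|$. The path is continuous, and $f$ is $\|w\|$-Lipschitz on it. Moreover, $f(x_\lambda)\le\|x\|^2/(2\lambda)\to0$. So the path meets the level $r$ at a point having a subgradient of norm at most $\|w\|$. This proves the claim.

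Apply Lemma 4.1 with $\tau=2m$, on a large subset of $(0,\eta)$ where $m$ is continuous. We obtain $J'$, $x$ and $w$. Set $u=w/\|w\|$. By Lemma 2.5, we may shrink $J'$ so that the coordinates of $u$ are also monotone on each component. On a component, both $x$ and $u$ then have variation at most $2n$.

*Step 2: one arc.* For a component $I=(r_-,r_+)$ of $J'$, let
$$\delta_I=\max\{\operatorname{dist}(y,C_{r_-}):y\in C_{r_+}\}\le1 .$$
We show that
$$\int_I\frac{dr}{m(r)}\le(8n^2+4)\sqrt{\delta_I}. \tag{10}$$

Take a partition $t=t_0<\dots<t_l=t'$ of an interval $[t,t']\subset I$. The subgradient inequality at $x(t_i)$ gives
$$\frac{t_i-t_{i-1}}{2m(t_i)}\le\langle u(t_i),x(t_i)-x(t_{i-1})\rangle .$$
Replace $u(t_i)$ by $u(t)$, estimate the error, sum, and refine the partition. This yields
$$\int_t^{t'}\frac{dr}{2m(r)}\le\langle u(t),x(t')-x(t)\rangle+\operatorname{Var}_{[t,t']}(u)\,\operatorname{Var}_{[t,t']}(x).$$

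The set $C_{r_-}$ lies in the half-space $\{y:\langle u(t),y-x(t)\rangle\le0\}$, and $x(t')\in C_{r_+}$. Hence the first term on the right is at most $\delta_I$.

Since $u$ is continuous, any compact subinterval of $I$ can be cut into $N$ pieces on which the variation of $u$ is at most $2n/N$. Adding the estimates and exhausting $I$, we get
$$\int_I\frac{dr}{2m(r)}\le N\delta_I+\frac{4n^2}N\qquad(N\ge1).$$
This forces $\delta_I>0$. The choice $N=\lceil\delta_I^{-1/2}\rceil\le2\delta_I^{-1/2}$ gives (10).

*Step 3: counting the arcs.* Let $y_I$ be the lexicographically least point at which the maximum defining $\delta_I$ is attained. The pairs $(\text{midpoint of }I,\ y_I)$ form a definable set. It is discrete, hence locally closed and countable. By Lemma 2.4(a), each coordinate projection of $Y=\{y_I\}$ is sparse. Therefore $Y$ is sparse.

If $I$ lies to the left of $I'=(r'_-,r'_+)$, then $y_I\in C_{r'_-}$, so $\|y_I-y_{I'}\|\ge\delta_{I'}$. The points $y_I$ with $\delta_I\ge\varepsilon$ are thus distinct and $\varepsilon$-separated. It follows that
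$$\#\{I:\delta_I\ge\varepsilon\}=O(\varepsilon^{-1/4}).$$
Summing over dyadic scales gives $\sum_I\sqrt{\delta_I}<\infty$. As $(0,\eta)\setminus J'$ is null, (10) implies
$$\int_0^\eta\frac{dr}{m(r)}<\infty .$$

*Step 4: the desingularizing function.* Set
$$\psi(s)=\frac2s\int_{s/2}^s\frac{dr}{m(r)}=2\int_{1/2}^1\frac{d\theta}{m(\theta s)} .$$
This function is continuous and nonincreasing, and $\psi\ge1/m$. By Step 3 and Fubini's theorem, it is integrable on $(0,\eta)$. Hence $\varphi(s)=\int_0^s\psi$ is admissible in the definition of the KL property. For $0<f(x)<\eta$,
$$\varphi'(f(x))\operatorname{dist}(0,\partial f(x))\ge\psi(f(x))\,m(f(x))\ge1.\qquad\square$$

**Example 5.2.** The closed convex hull of the points $(2^{-j},4^{-j})$, $j\ge0$, has infinitely many vertices, so it belongs to no o-minimal structure. It is definable from $2^{\mathbb Z}$. Theorem 5.1 applies to every proper lsc convex function obtained from it and from semi-algebraic data by sums, maxima, distance functions, conjugation or partial minimization.

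**Remark 5.3.** Theorems 4.2, 4.3 and 5.1 only require that the intersections of the epigraph with bounded boxes be definable. To see this, replace $f$ by $+\infty$ outside $\{\|x\|\le R',\ f\le R'\}$, with $R'$ large. This preserves the subgradients at all points with $\|x\|<R'$ and $f(x)<R'$.

### 5.2 The second threshold

**Theorem 5.4.** *For a structure on the real field, the following are equivalent.*

*(a) $\mathbb Z$ is not definable.*

*(b) Every definable proper lsc convex function is KL.*

*(c) Every bounded descent sequence of a definable proper lsc function satisfies $\sum_k\|d^k\|^q<\infty$ for all $q>1$.*

*(d) For every definable function with $L$-Lipschitz gradient, every bounded gradient sequence with constant step $\gamma<1/L$ satisfies $\sum_k\|\nabla f(x^k)\|^q<\infty$ for some $q<2$.*

*Proof.* Theorems 5.1 and 4.3 show that (a) implies (b) and (c). Clearly (c) implies (d).

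If $\mathbb Z$ is definable, every continuous function is definable. Proposition 4.4 then contradicts (d), and the $C^2$ convex function on $\mathbb R^2$ constructed in [6] contradicts (b). That example is stated as the failure of a uniform KL inequality around a compact set of minimizers. A finite covering shows that it also fails to be KL at one of those minimizers. □

## 6 Conclusion

For classes of functions closed under first-order constructions, the convergence theorem of [4] holds exactly when the open core is o-minimal. Two parts of the theory extend further, up to the point where the integers become definable: the KL inequality for convex functions, and the complexity exponent 1 for bounded descent sequences, with an arbitrarily small loss. No structure has a worst-case exponent strictly between 1 and 2.

Two questions remain open here. The function in Theorem 3.2 has any prescribed finite smoothness, and we do not determine which structures of type II contain a $C^\infty$ example. We also do not know in which of them the factor $\varepsilon^{-\alpha}$ in (6) can be replaced by a power of $\log(1/\varepsilon)$.
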